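# A Sharp Curvature Threshold for Sampling under Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sampling on a constraint manifold $\{g=0\}$ usually assume that the constrained target satisfies a Poincaré or log-Sobolev inequality. This assumption is hard to check, and it is false whenever the manifold is disconnected. We determine when it can be replaced by bounds on the derivatives of $g$. Let $g:\mathbb R^d\to\mathbb R^m$ be nondegenerate outside a rare set, with second derivatives at most $1/\tau$ and small third derivatives. Let $T\lesssim d$ bound the information carried by the constraint, which is of order $m\log d$ at a typical level. For a standard Gaussian conditioned on $g=0$, the problem changes character at $\tau\asymp(dT)^{1/4}$. Above this threshold, the target satisfies a log-Sobolev inequality with a universal constant and an exponentially small defect. Orthogonal-space Langevin dynamics then mixes in time $O(\log T)$ from an explicit start, and a projection-free algorithm samples in polynomial time. A constant factor below the threshold, the inequality fails and every algorithm needs $e^{\Omega(T)}$ queries. The positive results hold for all smooth strongly log-concave distributions and allow singular or disconnected level sets. They cover systems of order $d/\log d$ quadratic equations and exactly interpolating Bayesian networks of nearly linear width.

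## 1 Introduction

Conditioning a distribution $\pi$ on equations $g(x)=0$ is a basic operation in statistics, molecular simulation and machine learning. Zhang, Liu and Tong [1] introduced orthogonal-space gradient flows for this task, among them the diffusion O-Langevin. They showed that an orthogonal-space Fisher divergence becomes small along the flow. To conclude that the samples are correct, they assumed a Poincaré inequality on the level sets of $g$, and noted that its constant is hard to find. Later work assumes a log-Sobolev inequality instead [2].

These hypotheses contain most of the difficulty. A nonlinear constraint can split even a Gaussian into well-separated modes. The underlying question is therefore: *for which constraints is sampling tractable?*

We answer it in terms of the derivatives of $g$. Normalize $g$ so that its Jacobian typically has singular values at least one. Let $\delta=1/\tau$ and $\Lambda$ bound its Hessians in operator and Frobenius norm, and let $L$ be the condition number of $\pi$. The deciding quantity is
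$$\delta^2(L+\Lambda^2)\,T .$$
Our contributions are the following.

- **Isoperimetry.** When this quantity is below a small constant, the conditioned measure satisfies a log-Sobolev inequality whose constant does not depend on $d$ or $m$. The inequality has a defect $e^{-\Omega(T)}$, which cannot be avoided (Theorem 1).
- **Sampling.** In the same regime we obtain guarantees from an infeasible start, in continuous and in discrete time, with no isoperimetric assumption (Theorem 2).
- **Sharpness.** When the quantity is a large constant, sampling can require $e^{\Omega(T)}$ queries, already for Gaussian $\pi$ (Theorem 3).

Since one can take $\Lambda=\delta\sqrt d$, the worst-case threshold for a Gaussian is $\tau\asymp(dT)^{1/4}$. For $T\ll d$ this is far below the radius $\sqrt d$ of the Gaussian bulk. The manifold may thus bend many times within the region being sampled.

## 2 Related Work

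**Sampling on implicit manifolds.** Projection-based samplers are developed in [3, 4], and projection-free ones in [1, 2]. Convergence rates on manifolds [1, 2, 5] and on nonconvex sets [6] take a functional inequality for the target as an input. Our results supply that input, up to an exponentially small defect.

**Functional inequalities under constraints.** Such inequalities are known for particular structures. Examples are product measures with a linear conservation law [7], boundaries of convex sets [8], spherical spin glasses [9], and certain Gibbs measures on manifolds [10]. We know of no earlier dimension-free result for general systems of nonconvex constraints, and of no matching threshold.

**Tools.** Inequalities with a defect are studied in [11, 12], and are combined with annealing in [13]. We use the Bakry–Émery calculus [14] and the tube formulas of Weyl and Federer [15, 16]. That curvature upgrades weak connectivity is a theme of [17], and variable curvature bounds are treated in [18]. The discretization argument follows [19]. Hiding a mode is a standard route to query lower bounds [20]. The new steps are a sub-Gaussian bound on the local Lagrange multiplier, the use of an exact penalty to prove connectivity, and the oscillating constraint that attains the threshold.

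**Bayesian networks.** Hron et al. [21] simplify the posterior as the width tends to infinity. McDonald and Barron [22] sample at positive temperature, under a different prior and scaling, when the parameter count is quadratic in the product of the sample size and the inverse temperature. Our example concerns exact interpolation at finite width.

## 3 Preliminaries

**The conditioned measure.** Let $1\le m<d$, let $\pi=e^{-V}$ be a probability density on $\mathbb R^d$, and let $V$ and $g:\mathbb R^d\to\mathbb R^m$ be smooth. Write $J$ for the Jacobian of $g$ and $s(x)$ for its smallest singular value. Where $s>0$, put
$$\mathcal J=\det(JJ^\top)^{1/2},\qquad J^\dagger=J^\top(JJ^\top)^{-1},\qquad D=I-J^\dagger J .$$
Let $\mathcal G_0=\{g=0\}$, and let $M=\mathcal G_0\cap\{s>0\}$ be its regular part. With $\mathcal H$ the $(d-m)$-dimensional Hausdorff measure, define
$$p_0=\int_M\frac{\pi}{\mathcal J}\,d\mathcal H,\qquad \Pi_0=\frac{\pi}{p_0\mathcal J}\,\mathcal H|_M .$$
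We assume $0<p_0<\infty$. These are the coarea versions of the density of $g(X)$ at $0$ and of the law of $X\sim\pi$ given $g(X)=0$.

**O-Langevin.** On the manifold, the diffusion of [1] is
$$dx_t=(D\nabla\log\pi+\nabla\!\cdot D)(x_t)\,dt+\sqrt2\,D(x_t)\,dW_t .$$
Its Dirichlet form is $\mathcal E(f)=\int|\nabla_Mf|^2d\Pi_0$, where $\nabla_M=D\nabla$. We give $\mathcal E$ the domain $W^{1,2}(M,\Pi_0)$ and write $P_t$ and $\mathcal L$ for its semigroup and generator. If $M=\mathcal G_0$, then $P_t$ is the transition semigroup of the diffusion. Otherwise $P_t$ defines the dynamics.

For $f\ge0$, put
$$\operatorname{Ent}f=\int f\log f\,d\Pi_0-\Big(\int f\,d\Pi_0\Big)\log\int f\,d\Pi_0,\qquad I(f)=\int\frac{|\nabla_Mf|^2}{f}\,d\Pi_0 .$$
If $q=f\Pi_0$ is a probability measure, these are $\mathrm{KL}(q\|\Pi_0)$ and the orthogonal-space Fisher divergence $F_\perp(q)$.

## 4 Main Method

### 4.1 The regime

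**Assumption 1 (smoothness).** We have $I\preceq\nabla^2V\preceq LI$ and $\nabla V(0)=0$. For all $x$ and all unit vectors $u\in\mathbb R^m$, $e\in\mathbb R^d$,
$$\|\nabla^2(u\cdot g)\|_{\rm op}\le\delta,\qquad \|\nabla^2(u\cdot g)\|_F\le\Lambda,\qquad \|\partial_e^2J\|_*\le\tfrac1{16}.$$

Here $\|\cdot\|_*$ is the nuclear norm. The last bound is automatic for quadratic $g$. We always take $\Lambda\le\delta\sqrt d$, and we set
$$k=L+\Lambda^2 .$$

**Assumption 2 (information and nondegeneracy).** The numbers $B$ and $T$ satisfy $B\ge\max\{3,d,L,T,\|J(0)\|,|g(0)|\}$ and
$$S:=m\log B+\log_+(1/p_0)\le\gamma T .$$
The set $\mathcal R=\{x:s(x)\ge1,\ |x|\le B\}$ has probability at least $1-e^{-T}$ under both $\pi$ and $\Pi_0$.

Here $\gamma$ is a small constant, and $B$ is typically a power of $d$. We call $S$ the information in the constraint. The threshold condition is
$$\delta^2kT\le\gamma. \tag{$\star$}$$

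### 4.2 Where the threshold comes from

Let $H$ be the mean curvature vector of $M$. The normal vector
$$a=H+(I-D)\nabla V$$
is a local Lagrange multiplier, closely related to the local mean force of [3]. The Bakry–Émery curvature of $\Pi_0$ is at least about $1-2\delta|a|$. The obvious bound $|a|\lesssim\sqrt d+\delta d$ would require $\tau\gtrsim\sqrt d$.

The proof improves on this in three steps.

1. A large $|a|$ forces a large amount of $\pi$-mass just beside $M$. Since the total mass is one, $|a|\lesssim\sqrt{kT}$ outside a set of $\Pi_0$-measure $e^{-T}$. Under $(\star)$ the curvature is therefore positive on a core of almost full measure.
2. The density $\pi e^{-\lambda|g|}$ is strongly log-concave when $\lambda\le1/(2\delta)$, and it concentrates near $M$. This connects the core, with an exponentially poor constant.
3. A Bochner computation with a cutoff turns the poor constant into a universal one.

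### 4.3 Algorithms

**Penalized start for O-Langevin.** Put $\lambda=\frac12\sqrt{kT/\gamma}$. Draw $X$ from the density proportional to $\pi e^{-\lambda|g|}$, move to a nearest point of $\mathcal G_0$, and run O-Langevin.

**Annealed Langevin.** Put $t_i=iB^{-6}$ and $U_i=V+\frac{t_i}2|g|^2$. Start from an approximate sample of $\pi$. For $i=1,\dots,n$, apply $N$ steps of
$$x\leftarrow x-h\nabla U_i(x)+\sqrt{2h}\,\xi,\qquad \xi\sim\mathcal N(0,I).$$
This algorithm uses no projection, Hessian or feasible point.

## 5 Theoretical Analysis

There is a universal $\gamma_0>0$ such that the following results hold for every $\gamma\in(0,\gamma_0]$. All proofs are in the Appendix.

### 5.1 A dimension-free inequality

**Theorem 1.** *Under Assumptions 1–2 and $(\star)$, every $f\in W^{1,2}(M,\Pi_0)$ with $0\le f\le1$ satisfies*
$$\operatorname{Ent}f\le I(f)+e^{-T/30},\qquad \operatorname{Var}_{\Pi_0}f\le4\,\mathcal E(f)+8e^{-T/30}.$$
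*Consequently, if $dq_0/d\Pi_0\le W$, then the law $q_t$ of O-Langevin started from $q_0$ satisfies*
$$\mathrm{KL}(q_t\|\Pi_0)\le e^{-t}\log W+We^{-T/30}.$$

In the language of [1], the first inequality says that $\mathrm{KL}(q\|\Pi_0)\le F_\perp(q)+e^{-T/30}\|dq/d\Pi_0\|_\infty$.

The defect is necessary. Take $\pi$ standard Gaussian, $g=2x_1-\delta x_1^2/2$ and $T=\gamma/(2\delta^2)$, with $\delta$ small. The hypotheses hold, but $\mathcal G_0$ consists of the two hyperplanes $x_1=0$ and $x_1=4/\delta$. The indicator of the second has zero energy, and entropy at least $e^{-O(T/\gamma)}$.

### 5.2 Sampling from an infeasible start

**Theorem 2.** *Suppose that Assumptions 1–2 and $(\star)$ hold.*

*(a) The density proportional to $\pi e^{-\lambda|g|}$ is $\frac12$-strongly log-concave. The penalized start is within $e^{-T/2}$ in total variation of a law $q_0$ with $dq_0/d\Pi_0\le e^{T/100}$. From this law,*
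$$\mathrm{TV}(q_t,\Pi_0)\le\sqrt{Te^{-t}}+e^{-T/100}.$$

*(b) For suitable $n$, $N$ and $h$, annealed Langevin uses $B^{O(1)}$ evaluations of $\nabla V$, $g$ and $J$. Its output $X$ can be coupled with $Y\sim\Pi_0$ so that, with probability at least $1-1/B$, the point of $\mathcal G_0$ nearest to $X$ is $Y$ and $|X-Y|\le1/B$.*

### 5.3 The threshold is sharp

A query at $x$ returns $g(x)$ and all derivatives of $g$ at $x$.

**Theorem 3.** *There are constants $C_\gamma,c_\gamma>0$ with the following property. Let $d\ge C_\gamma$, and let*
$$\frac{4m\log d}{\gamma}\le T\le\frac d{50},\qquad 1\le\omega\le(d/T)^{1/4}.$$
*There is a family of constraints satisfying Assumptions 1–2 with $\pi$ standard Gaussian, $B=d^2$, $\Lambda\le C_\gamma\omega$ and $\delta\le C_\gamma/(\omega\sqrt T)$, such that:*

*(a) For each member, some $f$ with $0\le f\le1$ has $\operatorname{Ent}f\ge\frac14$ and $I(f)\le e^{-c_\gamma T}$.*

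*(b) Suppose that a randomized algorithm returns, for each member, a point $X$ that can be coupled with $Y\sim\Pi_0$ so that $\mathbb P(|X-Y|>\frac14)\le\frac14$. Then it makes at least $e^{c_\gamma T}$ queries in the worst case.*

These instances have $\delta^2kT=O_\gamma(1)$, so they miss $(\star)$ only by a constant factor. Varying $\omega$ covers the whole tradeoff between $\delta$ and $\Lambda$.

At $\omega=(d/T)^{1/4}$ they have $\delta=O_\gamma((dT)^{-1/4})$. Conversely, if $L=1$ and $T\le d$, then $\delta\le(\gamma/2)^{1/2}(dT)^{-1/4}$ implies $(\star)$ for every admissible $\Lambda$. The cost thus jumps from polynomial to superpolynomial whenever $T/\log d\to\infty$.

### 5.4 Checking the assumptions under $\pi$

Assumption 2 refers to $p_0$ and $\Pi_0$. Both conditions follow from estimates under $\pi$ alone.

**Proposition 4.** *Suppose that Assumption 1 and $(\star)$ hold, and that*
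$$B\ge\max\{3,d,L,T,\|J(0)\|\},\qquad m\log B\le\gamma T/20,\qquad \pi(\mathcal R^c)\le e^{-3T}.$$
*There is a set $\mathcal N\subset\mathbb R^m$ of volume at most $e^{-T}$ such that $g-z$ satisfies Assumption 2 whenever*
$$z\notin\mathcal N,\qquad |g(0)-z|\le B,\qquad k\,\mathbb E_\pi|g-z|^2\le\gamma T/1024 .$$

## 6 Examples

In both examples $\pi$ is standard Gaussian, $\gamma=\gamma_0$ and $B=d^2$.

**Many quadratic equations.** Let $A_1,\dots,A_m$ be symmetric $d\times d$ matrices, and put $A_u=\sum_ju_jA_j$. Suppose that $\|A_u\|_{\rm op}\le1$ and $\|A_u\|_F\ge\kappa\sqrt d$ for all unit $u$. Define $g_j(x)=(x^\top A_jx-\operatorname{tr}A_j)/(\kappa\sqrt d)$.

**Corollary 5.** *There is $c=c(\kappa)>0$ such that, if $m\le cd/\log d$, then Theorems 1–2 apply to $g-z$, with $T\ge cd$, for every $z$ with $|z|^2\le cd$ outside a set of volume $e^{-cd}$.*

**Interpolating Bayesian networks.** Let the rows $x_1,\dots,x_m\in\mathbb R^{d_0}$ of $\mathbf X$ be unit vectors. Consider the network
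$$F_W(x)=N^{-1/2}\sum_{i=1}^Nb_i\,\psi(w_i\cdot x).$$
The signs $b_i=\pm1$ are fixed and sum to zero. The activation $\psi$ is smooth, with $|\psi'|,|\psi''|,|\psi'''|\le1$. The weights $W$ have dimension $d=Nd_0$.

Let $\lambda_0>0$ be the smallest eigenvalue of the tangent kernel matrix with entries $\mathbb E[\psi'(w\cdot x_j)\psi'(w\cdot x_l)]\,x_j\cdot x_l$, where $w\sim\mathcal N(0,I)$. Put $\Theta=\|\mathbf X\|_{\rm op}^2/\lambda_0$.

**Corollary 6.** *There are universal $C,c>0$ such that the following holds if $N\ge C\Theta^4m\log d$. For every label vector $y\in[-1,1]^m$ outside a set of volume $e^{-cN/\Theta^2}$, Theorems 1–2 apply to the law of $W$ given $F_W(x_j)=y_j$ for all $j$.*

For bounded $\Theta$, the width needed is nearly linear in the number of samples. The labels need not come from the prior.

## 7 Conclusion and Limitations

Within the smoothness class considered here, the tractability of nonlinear conditioning is governed by $\delta^2(L+\Lambda^2)T$. When this is small, the isoperimetric hypothesis of earlier analyses holds up to an exponentially small defect. When it is large, no algorithm is efficient in the worst case.

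Several limitations remain. We assume strong log-concavity and treat only equalities. The constants and the exponent in Theorem 2(b) are not optimized, and the cost is polynomial rather than logarithmic in the inverse accuracy. Sharpness is proved for Gaussian $\pi$ and $T\gtrsim m\log d$. Finally, we reach the manifold by a penalty or by annealing, and do not analyze the landing drift of [1].

## A Proofs

Except in A.6, $C$ denotes universal constants that do not depend on $\gamma$, and $\gamma$ is sufficiently small. The assumptions give
$$B\ge T\ge1/\gamma,\qquad k\le2B,\qquad B^{Cm}\le e^{C\gamma T}.$$
Put $\varrho=\sqrt{T/k}$. Then $1/B<\varrho\le\sqrt B$ and $\delta\varrho\le\sqrt\gamma$.

The maps $J$ and $s$ are $\delta$-Lipschitz. On
$$M_1=\{p\in M:s(p)>\tfrac12,\ |p|<2B\}$$
we have $\|J^\dagger\|\le2$, $\|J\|\le2B$ and $2^{-m}\le\mathcal J\le(2B)^m$. We also use that a ball of radius $r$ in $\mathbb R^m$ has volume between $(r/\sqrt m)^m$ and $(2r)^m$.

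### A.1 The tube and the multiplier

The second fundamental form of $M$ is $\mathrm{II}(e,e')=-J^\dagger\nabla^2g[e,e']$, and $H=\operatorname{tr}\mathrm{II}$. For a normal vector $v$, define the shape operator $A_v$ by $\langle A_ve,e'\rangle=v\cdot\mathrm{II}(e,e')$. On $M_1$,
$$\|A_v\|_{\rm op}\le2\delta|v|,\qquad \|A_v\|_F\le2\Lambda|v|.$$
Let $\pi_M=\pi\,\mathcal H|_{M_1}$. The next two lemmas use no bound on $p_0$ or on the probability of $\mathcal R$.

**Lemma 7.** *(a) The map $(p,v)\mapsto p+v$, for $p\in M_1$ and normal $v$ with $|v|<2\varrho$, is a diffeomorphism onto an open set. The point $p$ is the unique point of $\mathcal G_0$ nearest to $p+v$, and the differential of $p+v\mapsto p$ has norm at most $2$. In these coordinates,*
$$\pi(x)\,dx=e^{-a(p)\cdot v-Q(p,v)}\,dv\,\pi_M(dp),\qquad 0\le Q\le4k|v|^2. \tag{1}$$

*(b) If $x\in\mathcal R$ and $|g(x)|<\varrho$, then $x=p+v$ as in (a), with $|v|\le2|g(x)|$.*

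*Proof.* (a) Let $p'\in\mathcal G_0$. Taylor's formula gives $|J(p)(p'-p)|\le\frac\delta2|p'-p|^2$. So the normal component of $p'-p$ has length at most $\delta|p'-p|^2$, and
$$|p+v-p'|^2\ge|v|^2+(1-2\delta|v|)|p-p'|^2 .$$
This proves uniqueness of the nearest point, and hence injectivity.

The Jacobian of the map is $\det(I-A_v)$, and $\|A_v\|_{\rm op}\le\frac12$. The differential of the projection is $(I-A_v)^{-1}D(p)$. Since $\operatorname{tr}A_v=v\cdot H$, formula (1) holds with
$$Q=\big[V(p+v)-V(p)-v\cdot\nabla V(p)\big]+\big[-\log\det(I-A_v)-\operatorname{tr}A_v\big].$$
The first bracket lies in $[0,L|v|^2/2]$. The second lies in $[0,\|A_v\|_F^2]$, because $0\le-\log(1-t)-t\le t^2$ for $|t|\le\frac12$.

(b) Solve $\dot y=-J^\dagger(y)g(x)$ from $y_0=x$ for unit time. The speed is at most $2|g(x)|$ while $s\ge\frac12$. This condition persists because $2\delta\varrho<\frac12$. Moreover $g(y_t)=(1-t)g(x)$, so $\operatorname{dist}(x,\mathcal G_0)\le2|g(x)|$. A nearest point $p$ therefore lies in $M_1$, and $x-p$ is normal at $p$. ∎

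**Lemma 8.** *For $0\le\theta\le\varrho$, we have $\int e^{\theta|a|}\,d\pi_M\le B^{3m}e^{8k\theta^2}$.*

*Proof.* In each normal space, take the ball of radius $1/B$ centred at $-\theta a/|a|$, or at $0$ if $a=0$. Its volume is at least $B^{-2m}$. On this ball $Q\le8k\theta^2+1$, and $-a\cdot v$ has average $\theta|a|$. Jensen's inequality and (1) give
$$1\ge\int B^{-2m}e^{\theta|a|-8k\theta^2-1}\,d\pi_M . \qquad\blacksquare$$

Put $\alpha=10\sqrt{kT}$. On $M_1$ we have $\Pi_0\le2^mp_0^{-1}\pi_M$. Taking $\theta=\varrho$ gives
$$\Pi_0\big(M_1\cap\{|a|>\alpha\}\big)\le2^mp_0^{-1}B^{3m}e^{8T-10T}\le e^{-T}. \tag{2}$$

### A.2 A core with positive curvature

Let $\mathrm{Ric}_0=\mathrm{Ric}_M+\nabla_M^2(V+\log\mathcal J)$ be the Bakry–Émery tensor of $\Pi_0$.

**Lemma 9.** *There is a Lipschitz function $\chi:M\to[0,1]$, compactly supported in $M_1\cap\{|a|\le2\alpha\}$, with these properties:*

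- *$\chi=1$ on $M\cap\mathcal R\cap\{|a|\le\alpha\}$, and $\Pi_0(\chi\ne1)\le2e^{-T}$;*
- *$|\nabla_M\chi|\le B^C$;*
- *$\mathrm{Ric}_0\succeq\frac34$ on the support of $\chi$.*

*Proof.* Take a product of piecewise linear cutoffs in $s$, $|p|$ and $|a|$. They equal one for $s\ge1$, $|p|\le B$ and $|a|\le\alpha$ respectively. They vanish for $s\le\frac34$, $|p|\ge\frac32B$ and $|a|\ge2\alpha$ respectively.

We have $a=-J^\dagger(\operatorname{tr}D\nabla^2g_j)_{j\le m}+(I-D)\nabla V$. By Assumption 1, $a$ and its first derivatives are bounded by $B^C$ on $M_1$. This bounds $\nabla_M\chi$. The measure bound follows from (2) and Assumption 2.

For a unit tangent vector $e$ and an orthonormal tangent basis $(e_i)$, the Gauss equation gives
$$\mathrm{Ric}_0(e,e)=\partial_e^2V+\partial_e^2\log\mathcal J+(a+\nabla\log\mathcal J)\cdot\mathrm{II}(e,e)-\sum_i|\mathrm{II}(e,e_i)|^2 .$$
The map $\mathrm{II}(e,\cdot)$ has rank at most $m$ and norm at most $2\delta$. So the last sum is at most $4m\delta^2$.

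Write $G=JJ^\top$, and use primes for $\partial_e$. Then $(\log\mathcal J)'=\operatorname{tr}(J'J^\dagger)$. This identity holds in every direction, so $|\nabla\log\mathcal J|\le2m\delta$. Also
$$(\log\mathcal J)''=\operatorname{tr}(J''J^\dagger)+\operatorname{tr}(G^{-1}J'J'^\top)-\tfrac12\|G^{-1/2}G'G^{-1/2}\|_F^2\ge-\tfrac18-8m\delta^2 ,$$
because $\|G^{-1/2}G'G^{-1/2}\|_{\rm op}\le4\delta$. Altogether,
$$\mathrm{Ric}_0(e,e)\ge\tfrac78-16m\delta^2-2\delta|a|\ge\tfrac78-16\gamma-40\sqrt\gamma\ge\tfrac34 . \qquad\blacksquare$$

### A.3 A coarse inequality from the penalty

Let $\nu(dx)=\pi(x)e^{-\lambda|g(x)|}dx$, without normalization. By $(\star)$, $\lambda\delta\le\frac12$. Hence
$$V+\lambda|g|-\tfrac14|x|^2=\sup_{|u|=1}\big(V+\lambda\,u\cdot g-\tfrac14|x|^2\big)$$
is convex. The Poincaré inequality for strongly log-concave measures [14] gives, for bounded Lipschitz $F$,
$$\inf_c\int(F-c)^2d\nu\le2\int|\nabla F|^2d\nu. \tag{3}$$

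Put $r=10^{-4}\varrho$. By (1), in tube coordinates $\nu=p_0\,K(p,v)\,dv\,\Pi_0(dp)$, where
$$K=\mathcal J(p)\,e^{-a\cdot v-Q-\lambda|g(p+v)|}.$$
For $p\in M_1$ with $|a(p)|\le2\alpha$, we claim that
$$\int_{|v|<r}K\,dv\le B^{Cm}e^{T/500},\qquad \int_{r/2\le|v|<r}K\,dv\le B^{Cm}e^{T/500-T},\qquad \int_{|v|\le r/2}K\,dv\ge B^{-Cm}. \tag{4}$$

The first bound holds because $2\alpha r=T/500$. For the second, $|g(p+v)|\ge|v|/2-\delta|v|^2/2\ge r/8$, and $\lambda r/8\ge T$ for small $\gamma$. For the third, restrict to $|v|\le B^{-4}$. There each of $|a\cdot v|$, $Q$ and $\lambda|g|$ is at most one, since $\lambda\le B^{3/2}$.

**Lemma 10.** *For smooth $u:M\to[0,2]$, we have $\operatorname{Var}_{\Pi_0}u\le e^{T/100}\big(\mathcal E(u)+e^{-T}\big)$.*

*Proof.* Let $\zeta$ equal one on $[0,r/2]$, vanish on $[r,\infty)$, and be linear in between. Define $F(p+v)=\chi(p)u(p)\zeta(|v|)$ in the tube, and $F=0$ elsewhere. Its support is a compact subset of the open tube, so $F$ is Lipschitz. On its support,
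$$|\nabla F|\le2|\nabla_Mu|(p)+4|\nabla_M\chi|(p)+\tfrac4r\mathbf 1_{|v|\ge r/2}.$$
By (4) and Lemma 9,
$$\int|\nabla F|^2d\nu\le p_0B^{Cm}e^{T/500}\big(\mathcal E(u)+e^{-T}\big).$$

The minimizer $c$ in (3) lies in $[0,2]$. The last bound in (4) gives
$$\int(F-c)^2d\nu\ge p_0B^{-Cm}\int_{\chi=1}(u-c)^2d\Pi_0 .$$
Combine these estimates with (3). The set $\{\chi\neq1\}$ adds at most $8e^{-T}$ to $\int(u-c)^2d\Pi_0$. ∎

### A.4 Proof of Theorem 1

In this subsection, derivatives are intrinsic to $M$, and norms and integrals are with respect to $\Pi_0$.

Put $\kappa=e^{-T/25}$ and $u=u_t=P_t(f+\kappa)$. Then $\kappa\le u\le2$, and $u$ is smooth for $t>0$ by interior parabolic regularity. Define
$$\varphi=\log u,\qquad w=u|\nabla\varphi|^2,\qquad I_\chi=\int\chi^4w,$$
$$\mathsf A=\|\chi^2w\|_2,\qquad \mathsf H^2=\int\chi^4u\|\nabla^2\varphi\|_F^2,\qquad \mathsf Y=1+\|\mathcal Lu\|_2+\|\nabla u\|_2 .$$
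We use $\nabla w=w\nabla\varphi+2u\nabla^2\varphi\,\nabla\varphi$ and Bochner's identity [14]:
$$(\mathcal L-\partial_t)w=2u\big(\|\nabla^2\varphi\|_F^2+\mathrm{Ric}_0(\nabla\varphi,\nabla\varphi)\big). \tag{5}$$
By Lemma 9, $\|\nabla\chi\|_4\le B^Ce^{-T/4}$.

**Step 1: an interpolation bound.** The weighted divergence of the compactly supported field $\chi^4w\nabla u$ integrates to zero. This gives
$$\int\chi^4w^2=-\int\chi^4w\,\mathcal Lu-2\int\chi^4u^2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-4\int\chi^3w\,\nabla\chi\cdot\nabla u .$$
Note that $|u^2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)|\le uw\|\nabla^2\varphi\|_F$. Cauchy–Schwarz therefore yields
$$\mathsf A\le\|\mathcal Lu\|_2+2\sqrt2\,\mathsf H+4\|\nabla\chi\|_\infty\|\nabla u\|_2\le B^C(\mathsf H+\mathsf Y).$$

**Step 2: decay on the core.** By (5) and Lemma 9,
$$I_\chi'\le-\tfrac32I_\chi-2\mathsf H^2+4\int\chi^3|\nabla\chi||\nabla w| .$$
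We have $|\nabla w|\le\kappa^{-1/2}w^{3/2}+2\sqrt{uw}\,\|\nabla^2\varphi\|_F$. By Hölder's inequality, Step 1 and $\mathsf Y\ge1$, the last term is at most
$$4\|\nabla\chi\|_4\big(\kappa^{-1/2}\mathsf A^{3/2}+2\mathsf H\mathsf A^{1/2}\big)\le B^Ce^{-T/4}\kappa^{-1/2}(\mathsf H+\mathsf Y)^2 .$$
The coefficient is less than one, so the $\mathsf H^2$ part is absorbed. Thus
$$I_\chi'\le-\tfrac32I_\chi+\eta\mathsf Y^2,\qquad \eta:=B^Ce^{-T/4}\kappa^{-1}. \tag{6}$$

**Step 3: the complement of the core.** The function $(1-\chi^4)u$ lies in the form domain. Testing $\mathcal Lu$ against it gives
$$\int(1-\chi^4)|\nabla u|^2=-\int(1-\chi^4)u\,\mathcal Lu+4\int u\chi^3\nabla\chi\cdot\nabla u\le B^Ce^{-T/2}\mathsf Y .$$
Hence $I(u)\le I_\chi+\eta\mathsf Y^2$, after enlarging $C$ in $\eta$.

**Step 4: integration in time.** The spectral theorem gives
$$\int_0^t\mathcal E(u_s)\,ds\le2,\qquad \mathcal E(u_t)\le2/t,\qquad \int_0^t\|\mathcal Lu_s\|_2^2\,ds\le\tfrac12\mathcal E(u_0)\le I(u_0).$$
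Also $u_s\to u_0$ in $W^{1,2}$ as $s\to0$, and $I(u_0)\le I(f)$. Integrating (6) and using Step 3,
$$\operatorname{Ent}u_0-\operatorname{Ent}u_t=\int_0^tI(u_s)\,ds\le\tfrac23I(f)+C\eta\,\big(t+1+I(f)\big).$$

Take $t=e^{T/10}$, so that $\eta t\le B^Ce^{-0.11T}$. Lemma 10 gives
$$\operatorname{Ent}u_t\le\kappa^{-1}\operatorname{Var}u_t\le Ce^{-T/20}.$$
Finally, $|\operatorname{Ent}f-\operatorname{Ent}u_0|\le4\kappa\log(1/\kappa)$. For small $\gamma$, these estimates give $\operatorname{Ent}f\le I(f)+e^{-T/30}$.

For the variance bound, apply this to $(1+f)/2$. Its entropy is at least $\operatorname{Var}(f)/8$, and its Fisher information is at most $\mathcal E(f)/2$.

Along the semigroup, a density bounded by $W$ stays bounded by $W$. Hence $\frac d{dt}\mathrm{KL}\le-\mathrm{KL}+We^{-T/30}$, and Grönwall's inequality gives the last claim. If the density is not bounded away from zero, first add a positive constant and let it tend to zero. ∎

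### A.5 Proof of Theorem 2

**Part (a).** Strong log-concavity was shown in A.3. Let $E=\{p+v:\chi(p)=1,\ |v|<r\}$. By (4), $\nu(E)\ge p_0B^{-Cm}$. Also by (4), the projection $q_0$ of $\nu(\cdot\mid E)$ has density at most $B^{Cm}e^{T/500}\le e^{T/100}$ with respect to $\Pi_0$.

By Lemma 7(b), each $x\notin E$ falls into one of four cases.

- The points $x\notin\mathcal R$ have $\nu$-mass at most $e^{-T}$.
- The points with $|g(x)|\ge r/2$ have mass at most $e^{-\lambda r/2}\le e^{-T}$.
- The points $p+v$ with $|v|<r$ and $|a(p)|>\alpha$ have mass at most $(2r)^me^{-(\varrho-r)\alpha}B^{3m}e^{8T}\le e^{-T}$, by (1) and Lemma 8.
- The points $p+v$ with $|v|<r$, $|a(p)|\le\alpha$ and $p\notin\mathcal R$ have mass at most $p_0B^{Cm}e^{T/500-T}$, by (4).

Since $p_0\ge e^{-\gamma T}$, we get $\nu(E^c)/\nu(E)\le e^{-T/2}$. The bound on $q_t$ follows from Theorem 1 and Pinsker's inequality.

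**Part (b), Step 1: the last penalized measure is close to $\Pi_0$.** Let $\mu_i\propto e^{-U_i}$. Choose $n$ so that $\sigma=t_n^{-1/2}$ lies in $[B^{-C_1-1},B^{-C_1}]$, where $C_1$ is a large universal constant. Then $\mu_n$ is proportional to
$$\rho(dx)=\pi(x)(2\pi\sigma^2)^{-m/2}e^{-|g(x)|^2/(2\sigma^2)}dx .$$

Consider the thin tube $\mathcal T=\{p+v:p\in M_1,\ |J(p)v|\le\sigma B\}$, on which $|v|\le2\sigma B$. Substitute $y=J(p)v$, so that $dy=\mathcal J\,dv$. On $\mathcal T$,
$$\Big|\frac{|g(p+v)|^2-|y|^2}{2\sigma^2}\Big|+|a\cdot v|+Q\le\sigma B^C .$$
By (1), the projection of $\rho|_{\mathcal T}$ has density $1\pm B^{-3}$ with respect to $p_0\Pi_0|_{M_1}$.

By Lemma 7(b) and Taylor's formula, $\mathcal T$ contains every $x\in\mathcal R$ with $|g(x)|\le\sigma B/4$. Hence
$$\rho(\mathcal T^c)\le\sigma^{-m}\big(e^{-T}+e^{-B^2/32}\big)\le p_0B^{-3}.$$
So $\mu_n$ admits the required coupling, with failure probability at most $B^{-2}$.

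The same computation shows, for all $i\le n$, that
$$Z_i:=\mathbb E_\pi e^{-t_i|g|^2/2}\ge Z_n\ge\sigma^mp_0/2\ge e^{-C\gamma T}. \tag{7}$$

**Step 2: each $\mu_i$ satisfies the inequality.** Fix $i\ge1$ and put $\sigma_i=t_i^{-1/2}$. On $\mathbb R^{d+m}$, consider the density $\pi\otimes\mathcal N(0,I_m)$ and the constraint
$$\tilde g(x,\xi)=\frac{g(x)+\sigma_i\xi}{\max(1,\sigma_i)} .$$
The conditioned measure has $x$-marginal $\mu_i$. Assumption 1 holds with the same constants. The Jacobian of $\tilde g$ has smallest singular value at least one wherever $s(x)\ge1$. The density of $\tilde g$ at zero is at least $(2\pi)^{-m/2}Z_i$.

The event $\{x\notin\mathcal R\}\cup\{|\xi|>B\}$ has conditional probability at most $(e^{-T}+e^{-B^2/2})/Z_i\le e^{-T/2}$, by (7). Its unconditional probability is also at most $e^{-T/2}$. Thus the hypotheses of Theorem 1 hold with $(2B,T/2,C\gamma)$ in place of $(B,T,\gamma)$. We decrease $\gamma_0$ so that the theorem applies.

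For a function of $x$ alone, the tangential gradient is no longer than the Euclidean one. Therefore, for $0\le f\le1$,
$$\operatorname{Ent}_{\mu_i}f\le\int\frac{|\nabla f|^2}f\,d\mu_i+e^{-T/60}. \tag{8}$$

**Step 3: one annealing stage.** Let $\mu'$ be $\mu_{i-1}$ conditioned on $|x|\le B$. By (7), it is within $e^{-T/2}$ of $\mu_{i-1}$ in total variation. On this ball $|g|\le3B^2$. Since $Z_i\le Z_{i-1}$, it follows that $d\mu'/d\mu_i\le2$.

Run the Langevin diffusion $(X_t)$ with potential $U_i$ from $\mu'$, for time $t_*=Nh$. By (8), the final law has KL divergence at most $e^{-t_*}+2e^{-T/60}$ from $\mu_i$.

Girsanov's theorem, applied after localization, bounds the KL divergence of this diffusion from its Euler scheme by
$$\frac14\int_0^{t_*}\mathbb E\big|\nabla U_i(X_t)-\nabla U_i(X_{h\lfloor t/h\rfloor})\big|^2dt\le t_*h\int\|\nabla^2U_i\|_F^2\,d\mu_i .$$
For the inequality, we passed to the stationary process at the cost of a factor two. We then used the reversibility bound $\mathbb E|F(X_t)-F(X_0)|^2\le2t\int|\nabla F|^2d\mu_i$.

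We have $\|\nabla^2U_i\|_F\le B^C(1+|x|^2)$. By (7) and the Gaussian tails of $\pi$, $\int|x|^4d\mu_i\le B^C$. So this stage adds a total variation error of at most
$$e^{-T/2}+e^{-t_*/2}+2e^{-T/120}+\sqrt{t_*hB^C}.$$

Take $t_*=C_2\log B$ and $h\asymp B^{-C_2}$, with $C_2$ large. Since $T\ge\gamma^{-1}\log B$, the errors of the $n\le B^C$ stages sum to at most $B^{-2}$.

Finally, the unadjusted Langevin algorithm samples $\pi$ to total variation error $\varepsilon$ with $\operatorname{poly}(d,L,1/\varepsilon)$ gradient evaluations [19]. Use $\varepsilon=B^{-2}$ for the start, and combine with Step 1. ∎

### A.6 Proof of Theorem 3

Constants may now depend on $\gamma$, and $d$ is large.

**Construction.** Put $n=2\lfloor d/4\rfloor$ and $\ell=\lfloor\gamma T/10\rfloor$. Then $\ell\ge0.4\log d-1$. Use coordinates $x_0,x_1,\dots,x_n\in\mathbb R$, $y\in\mathbb R^\ell$ and $w\in\mathbb R^{m-1}$. The remaining coordinates are unconstrained.

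Fix a smooth $b:[0,\infty)\to[0,1]$ that equals one on $[0,\frac1{100}]$ and zero on $[\frac1{25},\infty)$. For $|y_*|=\sqrt\ell$, define
$$\Phi(y)=\Phi_0\Big[1-b\big(|y-y_*|^2/\ell\big)-b\big(|y+y_*|^2/\ell\big)\Big],\qquad \Phi_0=8\sqrt{n\ell},$$
$$g_1=\frac2{\omega\sqrt n}\big(x_0+\Sigma-\Phi(y)\big),\qquad \Sigma=\sum_{i=1}^n\sin(\omega x_i),\qquad (g_2,\dots,g_m)=w .$$

The $j$th derivative of $\Phi$ has operator norm at most $C\Phi_0\ell^{-j/2}$ for $j\le3$. Hence
$$\delta\le\frac{2\omega}{\sqrt n}+\frac C{\omega\sqrt\ell}\le\frac C{\omega\sqrt T},\qquad \Lambda\le C\omega,\qquad \|\partial_e^2J\|_*\le\frac{2\omega^2}{\sqrt n}+\frac C{\omega\ell}\le\frac1{16}.$$
Also $\|J(0)\|\le3$ and $|g(0)|\le16\sqrt\ell$.

**The conditioned measure.** The level set is a graph over the coordinates other than $(x_0,w)$. In these coordinates, $\Pi_0$ has density $Z^{-1}e^{-(\Phi(y)-\Sigma)^2/2}$ with respect to the standard Gaussian, where $Z$ is the normalizing constant. Moreover $p_0=\frac12\omega\sqrt n\,(2\pi)^{-m/2}Z$.

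Let $\phi(\xi)=\mathbb E\cos(\xi\sin\omega x_1)$, so that $\phi(\xi)\ge1-\xi^2/2$. Since $n$ is even,
$$\mathbb Ee^{-\Sigma^2/2}=\mathbb E_{\xi\sim\mathcal N(0,1)}\,\phi(\xi)^n\ge\frac1{5\sqrt n}.$$
The function $\Phi$ vanishes on the ball of radius $\sqrt\ell/10$ about $y_*$. This ball contains a cube of side $\frac15$, so its Gaussian mass is at least $5^{-\ell}(2\pi)^{-\ell/2}e^{-0.61\ell}\ge e^{-4\ell}$. Therefore
$$Z\ge\frac{e^{-4\ell}}{5\sqrt n},\qquad S\le2m\log d+4\ell+m+3\le\gamma T .$$

We have $s\ge1$ whenever $\sum_i\cos^2(\omega x_i)\ge n/4$. By Hoeffding's inequality, this fails with Gaussian probability at most $e^{-n/8}$. On the level set, $|x_0|\le9d$. So $\pi(\mathcal R^c)$ and $\Pi_0(\mathcal R^c)$ are both at most
$$5\sqrt n\,e^{4\ell}\big(e^{-n/8}+e^{-d}\big)\le e^{-T}.$$
This verifies Assumptions 1–2.

Let $\Omega_\pm=\{|y\mp y_*|\le\sqrt\ell/5\}$. Outside these two sets, $\Phi=\Phi_0$. Hoeffding's inequality gives
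$$\mathbb Ee^{-(\Phi_0-\Sigma)^2/2}\le e^{-\Phi_0^2/8}+\mathbb P(\Sigma>\Phi_0/2)\le2e^{-8\ell}.$$
Thus
$$\Pi_0\big((\Omega_+\cup\Omega_-)^c\big)\le10\sqrt n\,e^{-4\ell}\le e^{-\ell}. \tag{9}$$

**Part (a).** Let $f$ be the square of $\frac12+y\cdot y_*/\ell$ clipped to $[0,1]$. It equals one on $\Omega_+$ and zero on $\Omega_-$. These sets have equal mass by symmetry. By (9), $\operatorname{Ent}f=\frac12\log2+o(1)$ and $I(f)\le4e^{-\ell}/\ell$.

**Part (b).** Choose $y_*$ uniformly on its sphere. Until a query falls in $\Omega_+\cup\Omega_-$, the answers agree with those for the reference constraint with $\Phi\equiv\Phi_0$. The queries and output of the reference run are independent of $y_*$.

For fixed $y$, the event $|y-y_*|\le\sqrt\ell/4$ confines $y_*$ to a spherical cap whose angular radius has cosine at least $\sqrt{15}/4$. This has probability at most $e^{-\ell/3}$. So, with at most $N$ queries, the $y$-coordinate of the output is within $\sqrt\ell/4$ of $\pm y_*$ with probability at most $2(N+1)e^{-\ell/3}$.

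By (9), a correct algorithm achieves this with probability at least $\frac12$. Hence $N\ge e^{\ell/4}$. ∎

### A.7 Proofs of Proposition 4 and the corollaries

**Proposition 4.** Let $\mathfrak m_z$ be the measure $(\pi/\mathcal J)\mathcal H$ on the regular part of $\{g=z\}$. The coarea formula gives $\int\mathfrak m_z(\mathcal R^c)\,dz\le e^{-3T}$. So the set $\mathcal N=\{z:\mathfrak m_z(\mathcal R^c)>e^{-2T}\}$ has volume at most $e^{-T}$.

Fix an admissible $z$ and replace $g$ by $g-z$. Then $p_0<\infty$, because $\mathcal G_0\cap\mathcal R$ is a compact subset of $M$. Put $R^2=\mathbb E_\pi|g|^2$ and $\theta=4R$, so that $2\theta\le\varrho$.

With probability at least $\frac12$, a sample of $\pi$ lies in $\mathcal R$ and has $|g|\le2R$. By Lemma 7, Cauchy–Schwarz and Lemma 8,
$$\frac14\le\Big((2\theta)^m\int e^{\theta|a|}d\pi_M\Big)^2\le B^m\cdot(2B)^mp_0\cdot B^{3m}e^{512kR^2}.$$
Here we used $\pi_M(M_1)\le(2B)^mp_0$. It follows that $S\le7m\log B+512kR^2\le\gamma T$. Finally, $\Pi_0(\mathcal R^c)\le e^{-2T}/p_0\le e^{-T}$. ∎

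**Corollary 5.** We may take $\delta=2/(\kappa\sqrt d)$ and $\Lambda=2/\kappa$, and the third derivatives vanish. Also $\mathbb E|g-z|^2\le2m/\kappa^2+|z|^2$.

For a unit vector $u$, we have $|J^\top u|=2|A_ux|/(\kappa\sqrt d)$. The function $x\mapsto|A_ux|$ is $1$-Lipschitz, with second moment at least $\kappa^2d$. By Gaussian concentration, it exceeds $\frac34\kappa\sqrt d$ except with probability $e^{-\Omega(\kappa^2d)}$.

Take a union bound over a $\kappa/8$-net of unit vectors, of size at most $(24/\kappa)^m$. Together with the event $|x|\le2\sqrt d$, this gives $\pi(\mathcal R^c)\le e^{-\Omega(\kappa^2d)}$. Apply Proposition 4 with $T$ a small multiple of $d$, and then choose $c$ small. ∎

**Corollary 6.** Put $g_j=\sqrt{2/\lambda_0}\,F_W(x_j)$ and $z=\sqrt{2/\lambda_0}\,y$. Note that $\lambda_0\le1\le\|\mathbf X\|_{\rm op}$.

The Hessian of $u\cdot g$ is block diagonal, with one block per neuron. Schur's product bound gives $\|\sum_jc_jx_jx_j^\top\|_F\le\|\mathbf X\|_{\rm op}|c|$. So we may take $\delta^2=2\Theta/N$ and $\Lambda^2=2\Theta$.

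Write a unit vector $e$ in blocks $e_1,\dots,e_N$. Bounding the nuclear norm by the sum of the row norms,
$$\|\partial_e^2J\|_*\le\sqrt{\frac2{\lambda_0N}}\sum_{i,j}(e_i\cdot x_j)^2\le\Theta\sqrt{2/N}\le\frac1{16}.$$

The matrix $JJ^\top$ is a sum of $N$ independent positive semidefinite matrices, each of norm at most $K_0=2\Theta/N$. Its mean is at least $2I$. For such sums, the matrix Chernoff bound [23] states that $\mathbb P(\lambda_{\min}\le\mu/2)\le me^{-\mu/(8K_0)}$, where $\mu$ is the smallest eigenvalue of the mean. Hence $\pi(s<1)\le me^{-N/(8\Theta)}$.

The balanced signs give $\mathbb Eg=g(0)=0$. The Gaussian Poincaré inequality gives $\operatorname{Var}F_W(x_j)\le1$. So $\mathbb E|g-z|^2\le4\Theta m$, and also $\|J(0)\|^2\le2\Theta$.

Proposition 4 now applies with $T=cN/\Theta^2$, for $c$ small and $N\ge C\Theta^4m\log d$. Passing from $z$ back to $y$ does not increase the volume of the exceptional set. ∎
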